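# Undominated Rules for Aggregating Judgments Ranked by Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halpern et al. designed rules that predict a binary ground truth from $n$ independent experts when only their ranking by accuracy is known. We ask whether such a rule can be *dominated*: can another rule be correct at least as often for all accuracies consistent with the ranking, and more often for some? We characterize the undominated deterministic neutral rules as cascades of weighted supermajority votes. For the distortion-optimal rule we find an all-or-nothing threshold. Suppose every expert errs with probability at least $\epsilon$. If $\epsilon\leqslant 4/(n+4)^2$, the rule is undominated under suitable tie-breaking. If $\epsilon\geqslant(4+o(1))/n^2$, an explicit rule dominates it under any tie-breaking, and on some instances raises the probability of being correct from $1/2+o(1)$ to $1-o(1)$.

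## 1 Introduction

Suppose that $n$ experts independently guess a hidden bit, and that expert $i$ is right with probability $p_i\geqslant 1/2$. Given these numbers, the best aggregation rule is a weighted vote with log-odds weights [10, 11]. Halpern, Kehne, Peters, Procaccia, Shah, and Skowron [6] study what to do when we know only that $p_1\geqslant\dots\geqslant p_n$.

Their central proposal is the *distortion-optimal rule* $f_{\mathrm{dist}}$. It counts the judgments from the most accurate to the least accurate, and returns the answer that held the larger lead at some point of the count. This minimizes the worst-case ratio between the likelihoods of the rejected and the chosen answer. To make the ratio well defined, they cap accuracies at $1-\epsilon$, and they prove that the resulting rule does not depend on $\epsilon$.

Distortion evaluates one string of judgments at a time, whereas a user of the rule cares about how often it is right. That depends on the unknown accuracies, so we should expect any rule to lose to a competitor on some of them. We should not accept a rule that loses to the same competitor on all of them. This leads to our question:

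> *Which rules for ranked experts can be made more accurate without becoming less accurate anywhere, and by how much?*

### 1.1 Our Contribution

In Section 3, we answer the first half of the question for uncapped accuracies. A deterministic neutral rule is undominated exactly when it is a *cascade*: a sequence of weighted supermajority votes in which the first conclusive vote decides. The three worst-case optimal rules of [6] all pass this test under suitable tie-breaking. We also show that only scoring rules pass it under every cap.

Section 4 contains our main result. Although $f_{\mathrm{dist}}$ does not depend on $\epsilon$, its standing does.

1. If $\epsilon\leqslant 4/(n+4)^2$, then $f_{\mathrm{dist}}$ is undominated under suitable tie-breaking.

2. If $\epsilon\geqslant(4+\delta)/n^2$ for a fixed $\delta>0$ and $n$ is large, then $f_{\mathrm{dist}}$ is dominated however ties are broken. When the top $\lceil n^{0.4}\rceil$ experts have accuracy $2/3$ and the others guess, the dominating rule is correct with probability $1-o(1)$, against $1/2+o(1)$ for $f_{\mathrm{dist}}$.

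In particular, for every fixed $\epsilon>0$ and large $n$, minimizing distortion on every input is incompatible with being undominated.

### 1.2 Related Work

The closest work is [6], which supplies the model and the rules, and evaluates their accuracy experimentally. Karotkin, Nitzan, and Paroush [8] compare the accuracy of weighted majority rules on small panels. Berend and Kontorovich [1] and Kontorovich and Avital [9] bound the error of weighted votes when accuracies are known or estimated. To our knowledge, neither the undominated rules for ranked experts nor the standing of $f_{\mathrm{dist}}$ had been determined.

Statisticians call an undominated rule *admissible*, and Section 3 adapts several of their ideas. Lemma 1 is the standard fact that a unique Bayes rule is admissible. Proving admissibility by sending a parameter to infinity goes back to Birnbaum [3] and Stein [12]. Brown [4] describes admissible procedures on finite sample spaces through sequences of priors, and Cohen and Sackrowitz [5] study tests against a cone of alternatives. These results do not locate the threshold of Section 4 or measure the gain beyond it.

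Cascades are a special kind of linear decision list [14]. The obstruction to being a cascade is analogous to the trades that Taylor and Zwicker [13] use to characterize weighted voting.

## 2 Model

We follow [6], but write bits as $\pm1$. Logarithms are natural. The ground truth is $G\in\{\pm1\}$. The *judgment profile* $X\in\{\pm1\}^n$ has independent entries with $\Pr[X_i=G]=p_i$. For $\epsilon\in[0,1/2)$, the feasible *accuracy profiles* are
$$\mathcal P_n^\epsilon=\{p:1-\epsilon\geqslant p_1\geqslant\dots\geqslant p_n\geqslant 1/2\},$$
and $\mathcal P_n=\mathcal P_n^0$.

A *rule* is a function $f:\{\pm1\}^n\to[-1,1]$; it answers $+1$ with probability $(1+f(X))/2$. It is *deterministic* if its values are $\pm1$, and *neutral* if $f(-X)=-f(X)$. Its accuracy $\operatorname{acc}(f,p)$ is the probability of answering $G$, averaged over the two values of $G$. For a neutral rule the two probabilities are equal.

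**Definition 1.** Rule $g$ *dominates* rule $f$ on $\mathcal P_n^\epsilon$ if $\operatorname{acc}(g,p)\geqslant\operatorname{acc}(f,p)$ for all $p\in\mathcal P_n^\epsilon$, with strict inequality for some such $p$.

Accuracy is a polynomial in $p$ and each $\mathcal P_n^\epsilon$ has nonempty interior, so domination persists as $\epsilon$ grows.

We identify $X$ with the walk $S_j(X)=X_1+\dots+X_j$. The *strength* of answer $y$ is $s_X(y)=\max_{0\leqslant j\leqslant n}yS_j(X)$. For $\epsilon>0$, the distortion of $y$ is $((1-\epsilon)/\epsilon)^{s_X(-y)}$, so $f_{\mathrm{dist}}$ returns the answer of greater strength [6, Lemma 1 and Theorem 1].

A *weight vector* is a vector $w$ with $w_1\geqslant\dots\geqslant w_n\geqslant0$, and its *scoring rule* returns the sign of $w\cdot X$. The optimistic rule $f_{\mathrm{MLE}\uparrow}$ returns the $y$ maximizing $\sup_{p\in\mathcal P_n}\Pr[X\mid G=y,p]$. The pessimistic rule $f_{\mathrm{MLE}\downarrow}$ is the scoring rule with weights $(1,\dots,1,1/2)$ [6, Theorem 6]. A *version* of any of these rules is obtained by breaking its ties in an arbitrary, possibly random, way.

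We use the following coordinates throughout. For $p_1<1$, let $\lambda_i=\frac12\log\frac{p_i}{1-p_i}$, $\lambda_{n+1}=0$, and $c_j=\lambda_j-\lambda_{j+1}$. Put
$$z(X)=z_p(X)=\sum_i\lambda_iX_i=\sum_jc_jS_j(X),\qquad Z=Z_p=\prod_i2\cosh\lambda_i .$$
For $\epsilon>0$, the set $\mathcal P_n^\epsilon$ corresponds to the simplex
$$c\geqslant0,\qquad \sum_jc_j\leqslant\Lambda:=\tfrac12\log\tfrac{1-\epsilon}{\epsilon}.$$
For $\epsilon=0$ we allow every $c\geqslant0$; by continuity, profiles with $p_1=1$ do not affect domination. Since $\Pr[X\mid G=y,p]=e^{yz(X)}/Z$,
$$\operatorname{acc}(f,p)=\frac12+\frac1{2Z}\sum_Xf(X)\sinh z(X).\tag{1}$$

## 3 Undominated Aggregation Rules

We begin with a way to certify that a rule is undominated.

**Lemma 1.** *Let $\Phi(X)=\sum_ia_i\sinh z_{p^i}(X)$ be a finite sum with $a_i>0$, $p^i\in\mathcal P_n^\epsilon$, and $p^i_1<1$. Some deterministic neutral rule is undominated on $\mathcal P_n^\epsilon$ and equals the sign of $\Phi$ wherever $\Phi\neq0$.*

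*Proof.* Add to $\Phi$ a term $a\sinh(\tau X_1)$, which is of the permitted form for small $\tau>0$. For small $a>0$, this preserves every nonzero sign and leaves no zeros. By (1), the sign of the new sum is the unique rule maximizing $\sum_ia_iZ_{p^i}\operatorname{acc}(f,p^i)$, where the added term is included. A rule dominating it would be a second maximizer. □

### 3.1 Cascades

**Definition 2.** A *cascade* is given by a finite list of rounds $(w^1,q_1),(w^2,q_2),\dots$, where $w^i$ is a weight vector and $q_i\geqslant0$. Round $i$ *decides* $X$ if it is the first round with $|w^i\cdot X|>q_i$, and the output is then the sign of $w^i\cdot X$. Every profile must be decided by some round.

**Theorem 1.** *A deterministic neutral rule is undominated on $\mathcal P_n$ if and only if it is a cascade.*

*Proof.* Suppose $g$ dominates a cascade $f$. By (1), replacing $g$ with $(g(X)-g(-X))/2$ preserves its accuracy, so we may assume that $g$ is neutral. Then $T=\{X:f(X)=1>g(X)\}$ is nonempty, and
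$$\sum_{X\in T}(1-g(X))\sinh(\lambda\cdot X)\leqslant0\quad\text{for every weight vector }\lambda .$$
Let $i$ be the first round that decides a member of $T$. All members of $T$ have $w^i\cdot X\geqslant-q_i$, and at least one has $w^i\cdot X>q_i$. The sum is therefore positive for $\lambda=tw^i$ with $t$ large, a contradiction.

Conversely, let $f$ be undominated. We build a cascade round by round. Let $W\neq\emptyset$ be the set of undecided profiles with $f=1$, so that $W\cup-W$ is the set of all undecided profiles. Suppose some weight vector $w$ has
$$\max_{X\in W}w\cdot X>\max_{X\in W}(-w\cdot X).$$
The left side is then positive. Let $q$ be the maximum of $0$ and the right side. The round $(w,q)$ decides at least one new profile, and agrees with $f$ on all that it decides. It remains to show that such a $w$ exists.

If it does not, then for each $X\in W$ and each $c\geqslant0$ there is $Y\in W$ with $\sum_jc_j(S_j(X)+S_j(Y))\leqslant0$. The minimax theorem gives a distribution $K(X,\cdot)$ on $W$ with
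$$S_j(X)\leqslant-\sum_YK(X,Y)S_j(Y)\quad\text{for all }j.\tag{2}$$
Let $\mu$ be a stationary distribution of the Markov chain $K$. By (2) and Jensen's inequality, for every $c\geqslant 0$,
$$\sum_X\mu(X)e^{z(X)}\leqslant\sum_{X,Y}\mu(X)K(X,Y)e^{-z(Y)}=\sum_Y\mu(Y)e^{-z(Y)}.$$
Equality cannot hold for all $c$, because $W\cap-W=\emptyset$ and distinct exponentials $e^{\lambda\cdot X}$ are linearly independent on every open set. By (1), changing $f$ to $g(X)=-g(-X)=1-\mu(X)$ for $X\in W$ yields a dominating rule, a contradiction. □

Respecting the ranking does not suffice to be undominated, as the next example shows.

**Example 1.** Let $n=11$. Take majority votes among the top 3, the top 7, and all 11 experts, and return the majority of the three results. This rule is nondecreasing in every $S_j$. It answers $+1$ on the three walks $(S_1,\dots,S_{11})$ given by
$$\begin{aligned}&(-1,-2,-3,-2,-1,0,1,0,-1,0,1),\\&(-1,0,1,0,-1,-2,-3,-2,-1,0,1),\\&(-1,0,1,0,-1,0,1,0,-1,-2,-3).\end{aligned}$$
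They satisfy (2) when $K(X,\cdot)$ is uniform on the other two walks, and the stationary distribution is uniform. Reversing the output on these profiles and their negations therefore gives a dominating deterministic rule. □

**Proposition 1.** *Some version of $f_{\mathrm{MLE}\uparrow}$ is undominated on $\mathcal P_n$.*

*Proof.* For each judgment profile, choose an accuracy profile $p^i$ with $p^i_1<1$ that nearly maximizes its likelihood under $G=+1$. Let $H(X)=\max_i(z_{p^i}(X)-\log Z_{p^i})$. If the approximations are close enough, $H(X)-H(-X)$ has the sign $f_{\mathrm{MLE}\uparrow}(X)$ whenever that rule does not tie. For large $t$, so does $\sum_iZ_{p^i}^{-t}\sinh(tz_{p^i}(X))$. As $tz_{p^i}$ also comes from a profile in $\mathcal P_n$, Lemma 1 applies. □

The same conclusion for $f_{\mathrm{MLE}\downarrow}$ and $f_{\mathrm{dist}}$ follows from Theorems 2 and 3 below.

### 3.2 Scoring Rules

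The proofs above rely on experts who are almost never wrong. Only scoring rules remain undominated however tightly accuracies are capped.

**Theorem 2.** *For every $\epsilon\in[0,1/2)$, every scoring rule has a version that is undominated on $\mathcal P_n^\epsilon$. Conversely, a deterministic neutral rule that is undominated for every such $\epsilon$ is a version of a scoring rule with $w\neq0$.*

*Proof.* For the first claim, apply Lemma 1 to $\sinh(t\,w\cdot X)$ with $t>0$ small.

For the second, suppose $f$ is not such a version. Then for every nonzero $c\geqslant0$, some $X\in f^{-1}(1)$ has $z(X)<0$. The minimax theorem gives $\kappa>0$ and a distribution $\mu$ on $f^{-1}(1)$ with $\sum_X\mu(X)S_j(X)\leqslant-\kappa$ for all $j$. Hence
$$\sum_X\mu(X)\sinh z(X)\leqslant-\kappa\lambda_1+O(n^3\lambda_1^3),$$
which is negative for all sufficiently small $\lambda_1>0$. The rule with $g(X)=-g(-X)=1-\mu(X)$ on $f^{-1}(1)$ thus dominates $f$ when $\epsilon$ is close to $1/2$. □

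## 4 The Distortion-Optimal Rule

We now determine the cap at which $f_{\mathrm{dist}}$ becomes dominated.

### 4.1 Below the Threshold

**Theorem 3.** *If $\epsilon\leqslant4/(n+4)^2$, then some deterministic neutral version of $f_{\mathrm{dist}}$ is undominated on $\mathcal P_n^\epsilon$.*

*Proof.* Let $M=\lceil n/2\rceil$ and $\tau=\log(M+1)$. The hypothesis gives $e^{2\Lambda}\geqslant(n+3)^2/4\geqslant e^{2\tau}$, so Lemma 1 applies to $\Phi(X)=\sum_{j=1}^n\sinh(\tau S_j(X))$. Since $\Phi$ is odd, it suffices to show that $\Phi(X)>0$ when $a=s_X(+1)>s_X(-1)$.

One term of $\Phi(X)$ equals $\sinh(\tau a)>0$. Every $S_j$ is at least $-(a-1)$, and by parity $S_j\geqslant-(a-2)$ when $j\equiv a\pmod 2$. Using $\sinh(v-u)\leqslant e^{-u}\sinh v$ for $u\geqslant0$, we obtain
$$\Phi(X)\geqslant\left(1-\frac M{M+1}-\frac M{(M+1)^2}\right)\sinh(\tau a)>0.\qquad\square$$

### 4.2 Above the Threshold

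The weakness of $f_{\mathrm{dist}}$ is that it prefers a lead held once to a slightly smaller lead held many times. This is already visible on a small panel.

**Example 2.** Let $n=29$ and $\epsilon=1/4$, so $e^{2\Lambda}=3$. Let $F_j=-1$ for odd $j$ and $F_j=-2$ for even $j\geqslant 2$. For each of the twelve values $t\in\{7,9,\dots,29\}$, define $X^t$ by $S_j=\max\{F_j,3-|j-t|\}$. The strengths are 3 and 2, so $f_{\mathrm{dist}}(X^t)=+1$.

Write $z_t=z(X^t)$ and let $\bar z$ be the mean of these values. By Jensen's inequality,
$$\frac{\sum_te^{z_t}}{\sum_te^{-z_t}}\leqslant\Psi(c):=\frac1{12}\sum_te^{z_t+\bar z}.$$
The function $\Psi$ is convex and $\Psi(0)=1$. Consider the vertex of the simplex with $c_j=\Lambda$. For odd $j$, the sorted values of $S_j$ are at most $3,1,1,-1,\dots,-1$, so $\Psi\leqslant2\cdot3^{-2/3}<1$. For even $j$, they are at most $2,2,0,0,-2,\dots,-2$, so $\Psi\leqslant\frac89\cdot3^{-1/2}<1$. Thus $\Psi(c)<1$ for all feasible $c\neq0$. By (1), reversing the output on the 24 profiles $\pm X^t$ gives a dominating rule. □

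The gain in this example is tiny. Our main theorem reaches the threshold of Theorem 3 and makes the gain as large as $1/2-o(1)$. Let $k=\lceil n^{0.4}\rceil$, and let $p^*$ have $p_i^*=2/3$ for $i\leqslant k$ and $p^*_i=1/2$ for $i>k$.

**Theorem 4.** *Fix $\delta>0$. For all sufficiently large $n$ and every version $f$ of $f_{\mathrm{dist}}$, there is a rule $g$ with the following properties.*

1. *For $\epsilon\geqslant(4+\delta)/n^2$, we have $\operatorname{acc}(g,p)>\operatorname{acc}(f,p)$ for every $p\in\mathcal P_n^\epsilon$ other than $(1/2,\dots,1/2)$. In particular, $g$ dominates $f$.*
2. *We have $\operatorname{acc}(g,p^*)=1-o(1)$, while $\operatorname{acc}(f,p^*)=1/2+o(1)$.*

*The rule $g$ answers $-1$ on a set $T$, answers $+1$ on $-T$, and follows $f$ elsewhere. The set $T$ does not depend on $f$, and membership in it can be tested in polynomial time.*

The set $T$ has three parts. The part $T_1$ produces the gain at $p^*$, but can cause losses elsewhere. The part $T_2$ is much larger, and covers these losses unless many experts are very accurate. The part $T_3$ has only polynomially many members, but takes over in exactly that case.

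From now on $n$ is large, $\epsilon=(4+\delta)/n^2$, and all estimates are uniform over $p\in\mathcal P_n^\epsilon$. Let
$$\ell=\lceil\log n\rceil,\qquad u_j=\min\{j,\ell\sqrt j\},\qquad d=2\lceil n/\sqrt{\ell}\,\rceil .$$
Thus $n/d=\Theta(\sqrt{\log n})$. We summarize $p$ by three numbers:
$$U=\sum_jc_ju_j,\qquad E=\sum_{j\leqslant d}c_j\,j,\qquad\gamma=\sum_{j>d}c_j=\lambda_{d+1}.$$
Note that $U\geqslant8\gamma$, and that $U>0$ unless $c=0$. For a set $A$ of judgment profiles, let $D(A)=\sum_{X\in A}\sinh(-z(X))$. By (1), this measures the benefit of answering $-1$ instead of $+1$ on $A$.

**The first part.** Let
$$T_1=\{X:S_k(X)\leqslant-k/6\text{ and }S_j(X)\leqslant u_j\text{ for all }j\}.$$

**Lemma 2.** *We have $|T_1|\leqslant2^ne^{-k/72}$, and $z\leqslant U$ on $T_1$. If $p_k\geqslant2/3$, then $\Pr[X\in T_1\mid G=-1]=1-o(1)$.*

*Proof.* The first claim is Hoeffding's inequality [7] for a uniformly random $X$, and the second is immediate. In the third, $S_k$ has mean at most $-k/3$ and every $S_j$ has mean at most $0$. The same inequality bounds the probability of $X\notin T_1$ by $e^{-k/72}+ne^{-\ell^2/2}$. □

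**The second part.** We enlarge the walks of Example 2 by replacing single steps with long blocks, for which there are many choices. Let $N=\lceil n^{0.01}\rceil$ and $h=2\lceil n^{2/3}\rceil$, and let $m$ be the largest even integer with $(12N+1)m<n$. A *ramp* is a string $R\in\{\pm1\}^m$ with $S_m(R)=h$ and $u_j\leqslant S_j(R)\leqslant h$ for all $j\leqslant m$.

**Lemma 3.** *There are at least $2^m\exp(-O(n^{0.35}))$ ramps.*

*Proof.* Let $b=\lceil n^{0.35}\rceil$, $m'=m-2b$, and $\sigma=(h-2b)/m'$. Since $m=\Theta(n^{0.99})$, we have $b\sigma\geqslant4\ell^2$ and $\sigma^2m'=O(n^{0.35})$. The number of strings $Y$ of length $m'$ with sum $h-2b$ is
$$\binom{m'}{(1+\sigma)m'/2}\geqslant\frac{2^{m'}e^{-\sigma^2m'}}{m'+1}=2^m\exp(-O(n^{0.35})).$$
Hoeffding's inequality also holds for sampling without replacement [7]. So in all but a fraction $2ne^{-\ell^2/2}$ of these strings, every prefix and every suffix of length $i$ has sum at least $\sigma i-\ell\sqrt i$, for all $i$.

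Given such a $Y$, form $R$ by adding $b$ entries $+1$ at each end. For $0\leqslant i\leqslant m'$,
$$b+\sigma i\geqslant\tfrac12\big(b+\sigma(b+i)\big)\geqslant\sqrt{b\sigma(b+i)}\geqslant2\ell\sqrt{b+i}.$$
Hence each prefix or suffix of $R$ of length $j=b+i$ has sum at least $u_j$. The same holds for shorter ones, whose sum is $j$, and for longer ones, whose sum is at least $h-b\geqslant\ell\sqrt n$. As all suffix sums are nonnegative, $S_j(R)\leqslant h$. Thus $R$ is a ramp. □

Each sequence of ramps $R_0,\dots,R_{12N}$ defines a *bundle* of $N$ profiles $X^1,\dots,X^N$. Each of them has the form
$$-R_0,\quad+1,\quad\pm R_1,\ \dots,\ \pm R_{12N},\quad-1,\dots,-1,$$
with $O(N)$ entries of padding at the end. Group $R_1,\dots,R_{12N}$ into $2N$ consecutive windows of six ramps. In $X^t$, window $N+t$ has the signs $(+,+,+,-,-,-)$, and every other window has the signs $(-,+,-,+,-,+)$.

Let $T_2$ be the union of all bundles. Since ramps have positive sum, a profile determines its ramps and their signs, so the bundles are disjoint.

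Every window starts and ends at height $1-h$. Window $N+t$ of $X^t$ rises to $1+2h$, while the others oscillate between $1-h$ and $1-2h$. Therefore $s_X(+1)=2h+1$ and $s_X(-1)=2h-1$ on $T_2$.

**Lemma 4.** *If $\gamma\leqslant3n/d$, then $D(T_2)\geqslant2^n\exp(-O(n^{0.36}))\sinh U$.*

*Proof.* Fix a bundle and write $z_t=z(X^t)$. For $s\neq t$, consider $S_j(X^s)+S_j(X^t)$ within window $N+s$ or $N+t$. If $x\in[0,h]$ is the partial sum of the current ramp, then on the six ramps this equals
$$2-2h,\quad2-2h+2x,\quad2,\quad2,\quad2-2x,\quad2-2h,$$
respectively. Both windows lie after index $d$, and outside them both walks are nonpositive. Hence
$$z_s+z_t\leqslant2\gamma\quad\text{for }s\neq t.\tag{3}$$

Next, the mean of $S_j(X^t)$ over $t$ is at most $-u_j$. For $j\leqslant m$ this is because $R_0$ is a ramp. For $j>m$ the mean is at most $1-h+3h/N\leqslant-\ell\sqrt n$. So the mean of the $z_t$ is at most $-U$. Put
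$$A=\sum_{t:\,z_t>0}\sinh z_t,\qquad B=\sum_{t:\,z_t<0}\sinh(-z_t).$$
The function $x\mapsto\sinh(\max\{x,0\})$ is convex and nondecreasing, so $B\geqslant N\sinh U$.

We claim that $A\leqslant B/2$. If all $z_t\leqslant4\gamma$, then $A\leqslant N\sinh(4\gamma)\leqslant\frac N2\sinh U$, because $U\geqslant8\gamma$. Otherwise the largest $z_t$ equals $v+2\gamma$ with $v>2\gamma$, and by (3) all others are at most $-v$. Since $e^{2\gamma}=n^{o(1)}\leqslant(N-1)/4$,
$$A=\sinh(v+2\gamma)\leqslant2\cosh(2\gamma)\sinh v\leqslant\tfrac{N-1}2\sinh v\leqslant B/2 .$$

Each bundle thus contributes $B-A\geqslant\sinh U$. By Lemma 3, there are at least $2^n\exp(-O(n^{0.36}))$ bundles. □

**The third part.** Here we mix walks of two parities, in a proportion that gives the sharp constant. Call an integer $t\in[5d,n-5d]$ a *peak*. Its *floor* is the walk
$$F_j^t=\begin{cases}-j&j\leqslant d,\\-d&j>d,\ j\text{ even},\\-d+1&j>d,\ j\text{ odd},\ t\text{ odd},\\-d-1&j>d,\ j\text{ odd},\ t\text{ even}.\end{cases}$$
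Let $a_t=d+1$ for odd $t$ and $a_t=d+2$ for even $t$, and consider
$$S_j=\max\{F^t_j,\ a_t-|j-t|\}.$$
Both arguments have steps $\pm1$ and the parity of $j$, so this is a walk. It equals its floor outside the interval $I_t=[t-3d,t+3d]$.

Let $r=\lceil n/\sqrt{4+\delta}\,\rceil$, so that $e^\Lambda\leqslant r$. For each even peak, put this walk in $T_3$. For each odd peak, put in $T_3$ the $r$ lexicographically first walks obtained from it by raising $S_j$ from $-d$ to $2-d$ on a set of even indices $j>n-d$. Then $|T_3|\leqslant n^2$, and a member with peak $t$ has $s_X(+1)=a_t$ and $s_X(-1)=a_t-1$. For $j>d$, it satisfies
$$S_j\leqslant d+2,\qquad\text{and}\qquad S_j\leqslant2-d\ \text{ if }j\notin I_t.\tag{4}$$

**Lemma 5.** *There is $\eta=\eta(\delta)>0$ such that if $\gamma\geqslant n/(4d)$, then $D(T_3)\geqslant\eta\,e^{E+\gamma d/2}$.*

*Proof.* Let $\zeta(X)=\sum_{j>d}c_jS_j(X)$ and $\Sigma_\pm=\sum_{X\in T_3}e^{\pm\zeta(X)}$. On $T_3$ we have $z=\zeta-E$, so $2D(T_3)\geqslant e^E(\Sigma_--\Sigma_+)$.

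Take any set of at least $n/3$ peaks of the same parity, and call the set of all members of $T_3$ with these peaks *broad*. An index $j$ lies in $I_t$ for only $O(d)=o(n)$ peaks. So by (4),
$$\text{the mean of }S_j\text{ over a broad set is at most }-d/2\text{ for every }j>d.\tag{5}$$
In particular, $\Sigma_-\geqslant e^{\gamma d/2}$ by Jensen's inequality. It now suffices to prove that
$$\Sigma_+\leqslant\left(\frac2{\sqrt{4+\delta}}+o(1)\right)\Sigma_-.\tag{6}$$

*Step 1: localization.* Call $X\in T_3$ *high* if $\zeta(X)>2\gamma$. The other members contribute at most $n^2e^{2\gamma}=o(\Sigma_-)$ to $\Sigma_+$, so we may assume that a high member exists.

By (4), two members with disjoint intervals $I_t$ have values of $\zeta$ summing to at most $4\gamma$. The intervals of the high members therefore intersect pairwise, and their union is an interval $J\subseteq[2d,n-2d]$ of length $O(d)$. Let $\alpha$ and $\beta$ be the sums of $c_j$ over the odd and the even indices of $J$, respectively, and let $\theta=\alpha+\beta$. For a high member, (4) gives
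$$0<\zeta\leqslant\theta(d+2)-(\gamma-\theta)(d-2).$$
Hence $\theta\geqslant\gamma/3$, which tends to infinity.

*Step 2: a lower bound on $\Sigma_-$.* For each parity, $(1/2-o(1))n$ peaks have $I_t\cap J=\emptyset$. Their members form a broad set and follow the floor on $J$. The indices in $J$ thus contribute $\theta d-\alpha$ to $-\zeta$ if the peak is odd, and $\theta d+\alpha$ if it is even. By (5), the remaining indices contribute a nonnegative amount on average. Jensen's inequality, applied to each parity, yields
$$\Sigma_-\geqslant(1/2-o(1))\,n\,e^{\theta d}\left(re^{-\alpha}+e^{\alpha}\right).\tag{7}$$

*Step 3: an upper bound on the high members.* Consider the metric $\rho(i,j)=\min\{|i-j|,2d\}$, and let $P(t)=\sum_{j\in J}c_j\rho(j,t)$. A high member with peak $t$ has $S_j\leqslant a_t-\rho(j,t)$ on $J$ and $S_j\leqslant0$ off $J$. Hence $\zeta\leqslant\theta a_t-P(t)$. We claim that
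$$\sum_{t\text{ odd}}e^{-P(t)}\leqslant(1+o(1))\,e^{-\beta}\left(1+e^{-2\alpha}\right),\tag{8}$$
where $t$ ranges over peaks.

For odd $t$, put $Q(t)=P(t)-\beta\geqslant0$. The triangle inequality gives
$$Q(t)+Q(t')\geqslant\theta\rho(t,t')-2\beta .$$
List the odd peaks as $t_1,t_2,\dots$ in nondecreasing order of $Q$. Then $Q(t_1)+Q(t_2)\geqslant2\alpha$, so
$$e^{-Q(t_1)}+e^{-Q(t_2)}\leqslant1+e^{-Q(t_1)-Q(t_2)}\leqslant1+e^{-2\alpha}.$$
For $i\geqslant3$, two of $t_1,\dots,t_i$ are at least $2(i-1)$ apart, so $Q(t_i)\geqslant\theta\min\{i-2,d-1\}$. As $\theta\to\infty$, the terms $e^{-Q(t_i)}$ with $i\geqslant3$ sum to $o(1)$. This proves (8). The same argument applies to even peaks, with $\alpha$ and $\beta$ exchanged.

Each odd peak has $r$ members and each even peak has one. The high members therefore contribute to $\Sigma_+$ at most
$$(1+o(1))\,e^{\theta d}\left(re^{\alpha}+re^{-\alpha}+e^{2\theta-\alpha}+e^{\alpha}\right)\leqslant(1+o(1))\,(r+1)\,e^{\theta d}\left(re^{-\alpha}+e^{\alpha}\right),$$
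where we used $e^{\theta}\leqslant e^\Lambda\leqslant r$. Comparing with (7) gives (6). □

We can now combine the three parts.

*Proof of Theorem 4.* Let $T=T_1\cup T_2\cup T_3$. Membership can be tested in polynomial time directly from the definitions.

The six sets $\pm T_i$ are pairwise disjoint. Indeed, $s_X(+1)$ is at most $\ell\sqrt n$ on $T_1$, equals $2h\pm1$ on $\pm T_2$, and is at least $d$ on $\pm T_3$. Negating the profiles separates $-T_1$ from $\pm T_2$ and $\pm T_3$. Finally, $T_1$ and $-T_1$ differ in the sign of $S_k$, while $T_3$ and $-T_3$ differ in the sign of $S_d$. So $g$ is well defined.

By (1),
$$2Z\big(\operatorname{acc}(g,p)-\operatorname{acc}(f,p)\big)=\sum_{X\in T}\big(2+f(X)-f(-X)\big)\sinh(-z(X)).\tag{9}$$
The coefficient lies in $[0,4]$, and it equals $4$ on $T_2\cup T_3$, where $+1$ has strictly greater strength. Since $z\leqslant U$ on $T_1$, the sum is at least $4\Delta$, where
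$$\Delta=-|T_1|\sinh U+D(T_2)+D(T_3).$$
We show that $\Delta>0$ whenever $c\neq0$.

*Case 1: $\gamma\leqslant n/(4d)$.* On $T_3$ we have $z\leqslant\gamma(d+2)\leqslant n/3$, and so $\sinh z\leqslant\gamma(d+2)e^{n/3}\leqslant ne^{n/3}\sinh U$. By Lemmas 2 and 4,
$$\Delta\geqslant\left(2^ne^{-O(n^{0.36})}-2^ne^{-n^{0.4}/72}-n^3e^{n/3}\right)\sinh U>0.$$

*Case 2: $n/(4d)\leqslant\gamma\leqslant3n/d$.* Now $D(T_3)\geqslant0$ by Lemma 5, so the same bound holds without its last term.

*Case 3: $\gamma\geqslant3n/d$.* Since $\ell\sqrt n\leqslant2h+1\leqslant d/6$, both $U$ and all values of $z$ on $T_2$ are at most $E+\gamma d/6$. By Lemma 5 and $|T_1|+|T_2|\leqslant2^n$,
$$\Delta\geqslant e^{E+\gamma d/6}\left(\eta e^{\gamma d/3}-2^n\right)\geqslant e^{E+\gamma d/6}\left(\eta e^{n}-2^n\right)>0.$$

This proves the first property. For the second, Lemma 2 and symmetry give $\operatorname{acc}(g,p^*)=1-o(1)$.

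Under $p^*$ and either ground truth, $X$ can be coupled with a uniformly random profile that agrees with it after index $k$. The two walks differ by at most $2k=o(\sqrt n)$. By Donsker's theorem [2], $(s_X(+1)-s_X(-1))/\sqrt n$ therefore converges in distribution to the sum of the maximum and the minimum of a Brownian motion on $[0,1]$. This limit is symmetric, and it has no atom because the maximum and minimum have a joint density. Each answer thus has strictly greater strength with probability $1/2+o(1)$, and $\operatorname{acc}(f,p^*)=1/2+o(1)$. □

Tie-breaking is essential in Theorem 3. If ties are settled by a fair coin, the conclusion of Theorem 4 needs no cap at all.

**Proposition 2.** *For large $n$, the version of $f_{\mathrm{dist}}$ that breaks ties by a fair coin is dominated on $\mathcal P_n$ by a rule with accuracy $1-o(1)$ at $p^*$.*

*Proof.* Omit $T_3$. In the definition of $T_2$, delete the single entry $+1$ and extend the padding by one. Both strengths now equal $2h$ on $T_2$, so the coefficient in (9) is $2$ there. The sign of $S_m$ separates $T_2$ from $-T_2$.

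Inequality (3) becomes $z_s+z_t\leqslant0$. The proof of Lemma 4 therefore works with $0$ in place of $\gamma$, and its conclusion holds for all $c\geqslant0$. The sum in (9) is at least $2D(T_2)-4|T_1|\sinh U$, which is positive for $c\neq0$. The accuracy at $p^*$ again follows from Lemma 2. □

## 5 Discussion

The conflict between distortion and accuracy comes from minimizing distortion on every input. The best possible worst-case bound on the strength of the rejected answer is $\lfloor n/3\rfloor$ [6, proof of Theorem 4]. The rule $g$ of Theorem 4 only overrules answers of strength at most $d+2=o(n)$, so it still has optimal worst-case distortion.

Theorem 4 is asymptotic, and our proof needs $n$ to be very large. Example 2 shows that domination itself occurs with 29 experts. We do not know how large the gain can be on panels of that size, nor do we claim that $g$ is itself undominated.

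The standing of $f_{\mathrm{MLE}\uparrow}$ under a cap also remains open. Proposition 1 uses nearly infallible experts, and our construction does not transfer to it directly, because that rule values a lead according to how early it occurs.
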